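\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vertk}{\stackrel{\mathcal D}{\longrightarrow}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Limit laws for smallest enclosing balls without spherical symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the radius $R_n$ of the smallest ball that covers $n$ independent observations from a density on $\R^d$. We prove that $R_n$, affinely normalized, has a nondegenerate limit law whenever the density is bounded, has a finite moment of some positive order, and is definable in the structure $\R_{\mathrm{an},\exp}$. The last condition holds for every formula built from arithmetic operations, exponentials, logarithms and finitely many case distinctions. No symmetry, convexity or curvature condition is needed. The limit is a power or logarithmic transform of a scale mixture of gamma laws with shapes $2,\ldots,d+1$. For all definable densities, and for their convolutions and marginals, we give a necessary and sufficient condition for such a limit to exist. For star-shaped distributions with a radial factor in the Gumbel or Weibull domain and a $C^2$ contour in nondegenerate contact with its circumsphere, we identify the limit as the value of a Poisson quadratic program. This result contains the Gumbel and Weibull theorems of Henze and Klatt.
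\end{abstract}

\section{Introduction}

Let $X,X_1,X_2,\ldots$ be independent random points in $\R^d$, $d\ge2$, with a common density $f$. The smallest closed ball that contains $X_1,\ldots,X_n$ has radius
\[
R_n:=\min_{c\in\R^d}\max_{1\le i\le n}\|X_i-c\|.
\]
We write $C_n$ for its centre and $K_n$ for the number of sample points on its boundary. For which $f$ are there constants $a_n$ and $b_n>0$ such that $(R_n-a_n)/b_n$ has a nondegenerate limit law, and what does this law look like?

The answers known to us all assume spherical symmetry. Daniels \cite{dan} found the exact law of $R_n$ for the planar standard normal distribution. Henze and Klatt \cite{hk} proved limit theorems in the Gumbel, Fr\'echet and Weibull regimes. Their Gumbel and Weibull limits are values of linear programs with Poisson constraints. Henze \cite{he} added the joint convergence of the centre, showed that $\PP(K_n=d+1)\to1$ in these two regimes, and computed the limiting density in the Weibull case. Removing the symmetry is problem (5) in Section~8 of \cite{hk}, which asks in particular about non-uniform angular laws and smooth convex supports. More is known for the sample diameter, which has been treated for elliptical distributions \cite{dfs}, for smoothly bounded sets with a unique diameter \cite{sch}, and for ellipsoids \cite{hj}.

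Without symmetry, the extreme observations may gather near isolated points, curves, corners or cusps, and the centre may fluctuate on several scales. Our main result, Theorem~\ref{thm:main}, avoids any classification of these geometries. It applies to all \emph{tame} densities, by which we mean those definable in $\R_{\mathrm{an},\exp}$, and to a larger class that is closed under convolution and marginalization. Examples are finite mixtures of arbitrary normal or multivariate $t$ densities, products of gamma, beta, lognormal or Pareto densities, and uniform densities on polytopes or other bounded semialgebraic sets. Put
\begin{equation}\label{eq:q}
q(r):=\inf_{c\in\R^d}\PP(\|X-c\|>r).
\end{equation}
For each density in this class we show that
\[
\bigl(K_n,\;nq(R_n)\bigr)\vertk(K,\;\Theta\,\Gamma_K),
\]
where $0<\Theta\le1$ and, given $(K,\Theta)$, the variable $\Gamma_K$ has the gamma law with shape $K$. An affine normalization of $R_n$ exists if and only if an explicit index $\gamma$ of $q$ is finite. This holds whenever $f$ is bounded and has a moment of some positive order. The Fr\'echet, Gumbel and Weibull regimes correspond to $\gamma>0$, $\gamma=0$ and $\gamma<0$.

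In this generality the law of $(K,\Theta)$ is given by a limit formula involving at most $d+1$ points, and not in closed form. Our second result, Theorem~\ref{thm:star}, describes the limit as a Poisson functional for star-shaped distributions whose contour touches its circumsphere in a nondegenerate way. It needs no tameness, and it contains Theorems~3.6 and~5.9 of \cite{hk} together with the corresponding joint convergence in \cite{he}.

Section~\ref{sec:general} collects facts that hold for every density. Section~\ref{sec:int} provides the main tool: parameter integrals of nonnegative tame functions are tame up to a factor arbitrarily close to one. Section~\ref{sec:tame} contains the main theorem, Section~\ref{sec:star} treats the star-shaped case, and Section~\ref{sec:open} lists open problems. We write $\vertk$ for convergence in distribution and $\EE[Z;A]$ for $\EE[Z\mathbf 1_A]$. The letter $C$ stands for constants that may change from line to line.

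\section{The concentration function and its asymptotic implications}\label{sec:general}

In this section $f$ is arbitrary and $n\ge2$. Put $Q(c,r):=\PP(\|X-c\|>r)$, so that $q=\inf_cQ(c,\cdot)$ is one minus the L\'evy concentration function of $X$. Let $r^*\in(0,\infty]$ be the circumradius of the support of $X$.

By absolute continuity, $Q$ is continuous, and its continuity in $r$ is uniform in $c$. Also, $Q(c,r)\to1$ as $\|c\|\to\infty$. Hence the infimum in \eqref{eq:q} is attained. The function $q$ is continuous and nonincreasing, it is positive exactly on $[0,r^*)$, and it tends to $0$ as $r\uparrow r^*$. Since spheres carry no mass, $R_n<r^*$ almost surely. We may therefore define
\[
V_n:=Q(C_n,R_n),\qquad \Theta_n:=\frac{q(R_n)}{V_n}\in(0,1].
\]
The decomposition in the next lemma was used by Daniels \cite{dan}, and the bound on $\EE V_n$ is the sampling argument of G\"artner and Welzl \cite{gw}.

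\begin{lemma}\label{lem:basic}
Almost surely, $2\le K_n\le d+1$. For $2\le k\le n$ and measurable $\phi\ge0$,
\begin{equation}\label{eq:basis}
\EE[\phi(C_n,R_n);K_n=k]=\binom nk\EE\bigl[\phi(C_k,R_k)(1-V_k)^{n-k};K_k=k\bigr].
\end{equation}
Moreover, for $0<p<1$,
\begin{equation}\label{eq:tight}
\EE V_n\le\frac{d+1}{n+1},\qquad \PP\bigl(q(R_n)\ge p\bigr)\ge(1-p)^n.
\end{equation}
\end{lemma}

\begin{proof}
An enclosing ball is the smallest one if and only if its centre is a convex combination of the sample points on its boundary. By Carath\'eodory's theorem, it is then the smallest ball of at most $d+1$ of them. Almost surely, no point lies on the boundary of the smallest ball of a subsample to which it does not belong. Thus $K_n\le d+1$.

A given set of $k$ points is the set of boundary points exactly when they all lie on the boundary of their own smallest ball and the other $n-k$ points lie in its interior. This gives \eqref{eq:basis}.

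If $X_{n+1}$ falls outside the ball of the first $n$ points, it lies on the boundary of the new ball. By exchangeability, $\EE V_n\le\EE K_{n+1}/(n+1)$. Finally, choose $c$ and $r$ with $Q(c,r)=q(r)=p$. With probability $(1-p)^n$ all points are within distance $r$ of $c$, and then $q(R_n)\ge p$.
\end{proof}

Let $\Gamma_k$ be the sum of the first $k$ terms of a sequence of independent standard exponential variables, independent of everything else. The next result reduces the limit problem to the pair $(K_n,\Theta_n)$. Related gamma and beta laws appear in \cite{cg,he,mz}.

\begin{proposition}\label{prop:gamma}
Suppose that $(K_n,\Theta_n)\vertk(K,\Theta)$. Then $\Theta>0$ almost surely, and
\[
(K_n,\Theta_n,nV_n)\vertk(K,\Theta,\Gamma_K).
\]
For $2\le k\le d+1$ and every $\theta$ with $\PP(\Theta=\theta)=0$,
\begin{equation}\label{eq:mix}
\PP(K=k,\Theta\le\theta)=\lim_{p\downarrow0}p^{-k}\,\PP(K_k=k,\ \Theta_k\le\theta,\ V_k\le p).
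\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:tight}, the sequence $nV_n$ is tight, and for $0<\delta<1$,
\[
\PP(\Theta_n<\delta^2)\le\PP(nq(R_n)<\delta)+\PP(nV_n>1/\delta)\le(d+2)\delta.
\]
Hence $\Theta>0$. Let $\phi\ge0$ be bounded and continuous, let $t\ge0$, and put $j=\lfloor tn\rfloor$. Applying \eqref{eq:basis} to the sample sizes $n$ and $n+j$, we get
\begin{align*}
\EE\bigl[\phi(\Theta_n)(1-V_n)^j;K_n=k\bigr]
&=\binom nk\binom{n+j}k^{-1}\EE[\phi(\Theta_{n+j});K_{n+j}=k]\\
&\to(1+t)^{-k}\,\EE[\phi(\Theta);K=k].
\end{align*}
By tightness we may replace $(1-V_n)^j$ with $\E^{-tnV_n}$. Since $(1+t)^{-k}$ is the Laplace transform of $\Gamma_k$, this identifies every subsequential limit and proves the joint convergence.

Using \eqref{eq:basis} once more, we obtain
\begin{align*}
\binom nk\PP(K_k=k,\Theta_k\le\theta,V_k\le1/n)
&=\EE\bigl[(1-V_n)^{k-n};K_n=k,\Theta_n\le\theta,nV_n\le1\bigr]\\
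&\to\PP(K=k,\Theta\le\theta)\,\EE[\E^{\Gamma_k};\Gamma_k\le1].
\end{align*}
The last expectation equals $1/k!$. This proves \eqref{eq:mix} along $p=1/n$, and monotonicity in $p$ gives the general case.
\end{proof}

\section{Integrals of tame functions}\label{sec:int}

\subsection{Tame and nearly tame functions}

A set is \emph{subanalytic} (always meant in the global sense) if it can be obtained from polynomial inequalities and graphs of real analytic functions on compact cubes by finitely many products, unions, complements and projections. It is \emph{tame}, or definable in $\R_{\mathrm{an},\exp}$, if the graph of $\exp:\R\to\R$ may be used as well. A function is subanalytic or tame if its graph is. We allow a tame function to take the value $\infty$ on a tame set.

Both classes are closed under composition, arithmetic operations, infima, limits and differentiation. We use three further facts.

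\begin{itemize}
\item[(T1)] \emph{O-minimality} \cite{vdd,dmm}. If $A\subset\R^m\times\R$ is tame, each fibre $A_x=\{y:(x,y)\in A\}$ is a union of points and open intervals, whose number is bounded uniformly in $x$. A tame function of one variable is $C^2$, and constant or strictly monotone, between the points of a finite set. The domain of a subanalytic function has a finite partition into subanalytic $C^1$ manifolds on which the function is $C^1$.

\item[(T2)] \emph{Description by terms} \cite[Corollary~4.7]{dmm}. For each tame $f:\R^m\to\R$ there are finitely many compositions of subanalytic functions, $\exp$ and $\log$ such that, at each point, $f$ equals one of them. Here $\log y:=0$ for $y\le0$.

\item[(T3)] \emph{Preparation} \cite{lr,par}; see also \cite{cm}. Given finitely many subanalytic functions $\phi_j$ on $\R^m\times\R$, there is a finite partition of $\R^{m+1}$ into subanalytic sets, on each of which
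\[
\phi_j(x,y)=a_j(x)\,|y-\theta(x)|^{\kappa_j}\,u_j(x,y)\quad\text{for all }j.
\]
Here $a_j$ and $\theta$ are subanalytic, $y\ne\theta(x)$, the $\kappa_j$ are rational, and $C^{-1}\le u_j\le C$.
\end{itemize}

For functions with values in $[0,\infty]$, we say that $\tilde g$ is \emph{$\eps$-close} to $g$ if $\E^{-\eps}\tilde g\le g\le\E^{\eps}\tilde g$ everywhere. We call $g$ \emph{nearly tame} if for every $\eps>0$ some tame function is $\eps$-close to it. Nearly tame functions are Borel. They are closed under sums, products (with $0\cdot\infty=0$), division by positive finite nearly tame functions, substitution of tame maps, and infima over some of the variables.

\begin{lemma}\label{lem:limit}
Let $g$ be nearly tame on an interval $(a,b)$, where $b\le\infty$. Then $\lim_{t\uparrow b}g(t)$ exists in $[0,\infty]$. If $0<g<\infty$, there is a tame $\tilde g$ with $g(t)/\tilde g(t)\to1$ as $t\uparrow b$.
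\end{lemma}

\begin{proof}
Tame functions have limits by (T1), so $\limsup g\le\E^{2\eps}\liminf g$ for every $\eps>0$. For the second claim, let $g_1$ be tame and $1$-close to $g$. Then $g/g_1$ is nearly tame and hence has a limit $\lambda\in[\E^{-1},\E]$. Take $\tilde g=\lambda g_1$.
\end{proof}

\subsection{Closure under integration}

Parameter integrals of subanalytic functions are tame \cite{cm,clr}, but integrals of tame functions need not be \cite{dmm2}. We show that they are nearly tame. The argument is a version, uniform in parameters, of asymptotic integration in Hardy fields of finite rank; see Rosenlicht \cite{ros}. Finite rank is replaced by the following geometric form of the valuation inequality of \cite{dmm}.

\begin{lemma}\label{lem:monomial}
Let $\phi_0,\ldots,\phi_k$ be subanalytic functions of $(x,z)\in\R^m\times\R^k$. There are a constant $C$ and finitely many pairs $(\nu,c)$, with $\nu\in\mathbb Z^{k+1}\setminus\{0\}$ and $c$ subanalytic on $\R^m$, with the following property. At each point where no $\phi_j$ vanishes, one of the pairs satisfies
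\begin{equation}\label{eq:monomial}
C^{-1}c(x)\le\prod_{j=0}^k|\phi_j(x,z)|^{\nu_j}\le Cc(x).
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $k$. For $k=0$, take $\nu_0=1$ and $c=|\phi_0|$. For $k\ge1$, apply (T3) to the variable $z_k$. On each piece, choose linearly independent $\nu^1,\ldots,\nu^k\in\mathbb Z^{k+1}$ orthogonal to $(\kappa_0,\ldots,\kappa_k)$. Up to factors bounded away from $0$ and $\infty$, the $k$ products $\prod_j|\phi_j|^{\nu^i_j}$ are subanalytic functions of $(x,z_1,\ldots,z_{k-1})$. The induction hypothesis for these functions gives \eqref{eq:monomial}, where each $\nu$ is a nontrivial integer combination of the $\nu^i$ and so is nonzero.
\end{proof}

\begin{proposition}\label{prop:int}
If $f:\R^m\times\R^l\to[0,\infty]$ is nearly tame, then so is $x\mapsto\int f(x,y)\,\D y$.
\end{proposition}

\begin{proof}
By Tonelli's theorem we may assume $l=1$. Since integration preserves $\eps$-closeness, we may also assume that $f$ is tame. Fix $\eps\in(0,1)$. Call a tame set $A\subset\R^{m+1}$ \emph{good} if some tame function is $\eps$-close to $x\mapsto\int_{A_x}f(x,y)\,\D y$. It suffices to partition $\R^{m+1}$ into finitely many good sets.

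Tame sets with finite fibres are good, and we discard them whenever convenient. By (T1) we may thus assume, at every stage, that the fibres of each piece consist of boundedly many open intervals, called its \emph{components}, and that the finitely many tame functions under consideration are $C^2$ in $y$ on them. The infimum and the oscillation (supremum minus infimum) of a tame function over the $i$th component are tame functions of $x$. Primes denote derivatives with respect to $y$.

The set $\{f=0\}$ is good. So is $\{f=\infty\}$, because the integral over its fibre is $\infty$ or $0$ according to whether the fibre contains an interval. By (T2), it remains to treat a tame set $A$ on which $f$ is positive and given by a single composition.

\smallskip\noindent
\emph{Step 1: derivatives need no new variables.}
Put $z_1=y$, and let $z_2,\ldots,z_k$ be the subexpressions of $f$ of the form $\exp(\cdot)$ or $\log(\cdot)$, listed from the inside out. Thus $z_i=\exp\chi_i$ or $z_i=\log\chi_i$, where $\chi_i$ is a subanalytic function of $(x,z_1,\ldots,z_{i-1})$. Let $\mathcal F$ be the class of functions that equal $\phi(x,z(x,y))$ for some subanalytic $\phi$, outside a tame set with finite fibres. The composition giving $f$ belongs to $\mathcal F$.

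We claim that $\mathcal F$ is closed under differentiation. Partition the domain of $\phi$ into manifolds as in (T1). For fixed $x$ and all but finitely many $y$, the curve $y\mapsto(x,z(x,y))$ is $C^1$ and stays locally in one of them. The chain rule therefore holds with the gradient of $\phi$ along that manifold, which is a subanalytic map. The same applies to each $\chi_i$. Since $z_i'=z_i\chi_i'$ or $z_i'=\mathbf 1\{\chi_i>0\}\chi_i'/\chi_i$, induction gives $z_i'\in\mathcal F$ for all $i$, and the claim follows.

Now define
\[
t_0:=f,\qquad t_{j+1}:=f\,t_j/t_j',\qquad \ell_{-1}:=y,\qquad \ell_j:=\log|t_j|,
\]
where $t_{j+1}:=0$ if $t_j'=0$. All $t_j$ belong to $\mathcal F$. Wherever $t_0,\ldots,t_j$ are nonzero,
\begin{equation}\label{eq:ft}
f=t_j\,\ell_{j-1}'.
\end{equation}
Apply Lemma~\ref{lem:monomial} to subanalytic functions representing $t_0,\ldots,t_k$. Let $D$ bound the absolute values of the entries of the resulting vectors $\nu$, and put $\delta=1/(2D+1)$.

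\smallskip\noindent
\emph{Step 2: a criterion.}
Suppose that $t_0,\ldots,t_j$ do not vanish on a piece, and that the oscillation of $\ell_j$ over its components is uniformly bounded. We show that the piece is good. Subdivide it according to the integer part of $(\ell_j-\inf\ell_j)/\eps$, the infimum being taken over the component. This is a finite tame partition. On each new component $J$, the function $|t_j|$ varies by a factor of at most $\E^\eps$, and $\ell_{j-1}$ is monotone by \eqref{eq:ft}. Hence $\int_Jf\,\D y$ is $\eps$-close to $\inf_J|t_j|\cdot\osc_J\ell_{j-1}$. The sum of these products over $J$ is a tame function of $x$.

\smallskip\noindent
\emph{Step 3: the partition.}
We split $A$ according to the following three cases, always using the first applicable index or pair.

(i) Suppose that $t_j'=0$ for some $j\le k$. For the first such $j$, the functions $t_0,\ldots,t_j$ do not vanish and $\ell_j$ is constant on components. Step~2 applies.

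In the other two cases, $\ell_0',\ldots,\ell_k'$ are all nonzero.

(ii) Suppose that $|\ell_{j+1}'|>\delta|\ell_j'|$ for some $j<k$. Put $h=\ell_j'/\ell_{j+1}'$, so that $|h|<1/\delta$. By \eqref{eq:ft} we have $f=t_{j+1}\ell_j'=h\,t_{j+1}'$, and therefore
\[
(h\,t_{j+1})'=f\,\bigl(1+h'/\ell_j'\bigr).
\]
On the part where $|h'|\le\eps|\ell_j'|/2$, the integral of $f$ over a component is $\eps$-close to the oscillation of $h\,t_{j+1}$. This part is therefore good. On the remaining part, $h$ is monotone on components, and $\osc\ell_j\le(2/\eps)\osc h\le4/(\eps\delta)$. Step~2 applies.

(iii) Suppose that $|\ell_{j+1}'|\le\delta|\ell_j'|$ for all $j<k$. Subdivide according to the pair $(\nu,c)$ for which \eqref{eq:monomial} holds. Then $L:=\sum_i\nu_i\ell_i$ has oscillation at most $2\log C$ on each component. If $j$ is the first index with $\nu_j\ne0$, then
\[
|L'|\ge\Bigl(1-\frac{D\delta}{1-\delta}\Bigr)|\ell_j'|=\tfrac12|\ell_j'|>0.
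\]
Thus $L$ is monotone on components and $\osc\ell_j\le4\log C$. Step~2 applies again, which completes the proof.
\end{proof}

In particular, convolutions and marginals of nearly tame densities are nearly tame. So are the skew-normal and generalized hyperbolic densities, which are parameter integrals of tame functions.

\section{The tame case}\label{sec:tame}

Throughout this section, $X$ has a nearly tame density $f$. By Proposition~\ref{prop:int}, the function $Q$ is nearly tame, and hence so is $q$. We first show that every tame statement about the enclosing ball has a limiting probability.

\begin{lemma}\label{lem:law}
For every tame set $A\subset\R^{d+2}$ and every $k\in\{2,\ldots,d+1\}$, the sequence
\[
P_n:=\PP\bigl(K_n=k,\ (n,C_n,R_n)\in A\bigr)
\]
converges.
\end{lemma}

\begin{proof}
Fix $\eps>0$, let $\tilde Q$ be tame and $\eps$-close to $Q$, and put $\tilde V=\tilde Q(C_k,R_k)$. The variables $C_k$, $R_k$ and $K_k$ are semialgebraic functions of $X_1,\ldots,X_k$. By Proposition~\ref{prop:int} and Lemma~\ref{lem:limit}, the limit
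\[
\Lambda_A(\lambda):=\lim_{t\to\infty}\frac{t^k}{k!}\,\EE\bigl[\E^{-\lambda t\tilde V};K_k=k,\ (t,C_k,R_k)\in A\bigr]
\]
exists in $[0,\infty]$ for every $\lambda>0$.

Choose $v_0>0$ such that $1-v\ge\exp(-\E^\eps v)$ on $[0,v_0]$. Distinguishing the cases $V_k\le v_0$ and $V_k>v_0$, we see that, once $n-k\ge\E^{-\eps}n$,
\[
\exp(-\E^{2\eps}n\tilde V)-\E^{-nv_0}\le(1-V_k)^{n-k}\le\exp(-\E^{-2\eps}n\tilde V).
\]
Together with \eqref{eq:basis}, this gives
\begin{equation}\label{eq:sandwich}
\Lambda_A(\E^{2\eps})\le\liminf P_n\le\limsup P_n\le\Lambda_A(\E^{-2\eps}).
\end{equation}
Write $\Lambda$ for $\Lambda_A$ with $A=\R^{d+2}$. Rescaling $t$ shows that $\Lambda(\lambda)=\lambda^{-k}\Lambda(1)$, and \eqref{eq:sandwich} gives $\Lambda(\E^{2\eps})\le1$. All the limits are thus finite. Since $\E^{-\lambda t\tilde V}$ decreases in $\lambda$,
\[
\Lambda_A(\E^{-2\eps})-\Lambda_A(\E^{2\eps})\le\Lambda(\E^{-2\eps})-\Lambda(\E^{2\eps})\le\E^{4k\eps}-1.
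\]
The assertion follows on letting $\eps\downarrow0$.
\end{proof}

We turn to the normalization. By Lemma~\ref{lem:limit} there is a tame $\tilde q$ with $q/\tilde q\to1$ at $r^*$. Near $r^*$ it decreases strictly to $0$, so we may define
\[
a(t):=\tilde q^{-1}(\E^{-t})
\]
for large $t$. This function is tame and increases to $r^*$. For large $t$ it is $C^2$ with $a'>0$.

\begin{lemma}\label{lem:index}
The limit
\begin{equation}\label{eq:gamma}
\gamma:=
\begin{cases}
\displaystyle\lim_{r\to\infty}\frac{\log r}{-\log q(r)}\in[0,\infty],& r^*=\infty,\\[3mm]
\displaystyle\lim_{r\uparrow r^*}\frac{\log(r^*-r)}{-\log q(r)}\in[-\infty,0],& r^*<\infty,
\end{cases}
\end{equation}
exists, and $a''(t)/a'(t)\to\gamma$. If $r^*=\infty$ and $\EE\|X\|^\delta<\infty$ for some $\delta>0$, then $\gamma\le1/\delta$. If $r^*<\infty$ and $f$ is bounded, then $\gamma\ge-1$.
\end{lemma}

\begin{proof}
The tame function $a''/a'$ has a limit $\gamma\in[-\infty,\infty]$. If $r^*=\infty$, l'H\^opital's rule gives $a'/a\to\gamma$ and then $t^{-1}\log a(t)\to\gamma$. If $r^*<\infty$, then $a'$ is integrable and has a limit, so $a'\to0$. The same rule gives $-a'/(r^*-a)\to\gamma$ and $t^{-1}\log(r^*-a(t))\to\gamma$. This proves \eqref{eq:gamma}. The last two claims follow from $q(r)\le Cr^{-\delta}$ and $q(r)\le C(r^*-r)$, respectively.
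\end{proof}

We can now state the main result. For real $\gamma$, put $h_\gamma(x):=\int_0^x\E^{\gamma s}\,\D s$.

\begin{theorem}\label{thm:main}
Let $X$ have a nearly tame density on $\R^d$, and define $\gamma$ by \eqref{eq:gamma}.
\begin{itemize}
\item[(a)] There is a random pair $(K,\Theta)$ in $\{2,\ldots,d+1\}\times(0,1]$, with law given by \eqref{eq:mix}, such that
\[
\bigl(K_n,\;nq(R_n)\bigr)\vertk(K,Y),\qquad Y:=\Theta\,\Gamma_K.
\]
The variable $Y$ has a positive density on $(0,\infty)$, and
\begin{equation}\label{eq:bounds}
\E^{-y}\le\PP(Y>y)\le\E^{-y}\sum_{j=0}^d\frac{y^j}{j!},\qquad y>0.
\end{equation}
\item[(b)] Suppose that $\gamma$ is finite. Choose $a_n$ and $a_n^+$ with $q(a_n)=1/n$ and $q(a_n^+)=1/(\E n)$, and put $b_n=(a_n^+-a_n)/h_\gamma(1)$. Then, jointly with (a),
\[
\frac{R_n-a_n}{b_n}\vertk
\begin{cases}(Y^{-\gamma}-1)/\gamma,&\gamma\ne0,\\ -\log Y,&\gamma=0.\end{cases}
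\]
\item[(c)] If $\gamma=\pm\infty$, no affine normalization of $R_n$ has a nondegenerate limit law.
\end{itemize}
Case (b) occurs whenever the density is bounded and $\EE\|X\|^\delta<\infty$ for some $\delta>0$.
\end{theorem}

\begin{proof}
(a) The function $q(r)/Q(c,r)$ is nearly tame on $\{r<r^*\}$. For $\eps>0$, let $\tilde\Theta_n$ be the value at $(C_n,R_n)$ of a tame function that is $\eps$-close to it. By Lemma~\ref{lem:law},
\[
\limsup\PP(K_n=k,\Theta_n\le\theta)\le\lim\PP(K_n=k,\tilde\Theta_n\le\E^\eps\theta)
\le\liminf\PP(K_n=k,\Theta_n\le\E^{2\eps}\theta).
\]
Since $\eps$ is arbitrary, all subsequential limit laws of the bounded sequence $(K_n,\Theta_n)$ coincide. Proposition~\ref{prop:gamma} now gives the convergence, because $nq(R_n)=\Theta_n\cdot nV_n$. As a mixture of gamma laws, the law of $Y$ has a positive density. The lower bound in \eqref{eq:bounds} follows from \eqref{eq:tight}, and the upper bound from $Y\le\Gamma_{d+1}$.

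(b) By (a), $R_n\to r^*$ in probability. Hence, with probability tending to one,
\begin{equation}\label{eq:rep}
R_n=a(\log n+Z_n),\qquad Z_n:=-\log\bigl(n\tilde q(R_n)\bigr)\vertk-\log Y.
\end{equation}
By Lemma~\ref{lem:index}, $a'(t+x)/a'(t)\to\E^{\gamma x}$ locally uniformly in $x$. Therefore
\[
\frac{a(t+x)-a(t)}{a'(t)}\to h_\gamma(x)
\]
locally uniformly. Since $a_n=a(\log n+o(1))$ and $a_n^+=a(\log n+1+o(1))$, it follows that $b_n\sim a'(\log n)$ and $a_n=a(\log n)+o(b_n)$. Now \eqref{eq:rep} gives convergence to $h_\gamma(-\log Y)$, which is the stated limit.

(c) By \eqref{eq:rep}, the $p$-quantile of $R_n$ is $r_n(p)=a(\log n+x_p+o(1))$, where the $p$-quantile $x_p$ of $-\log Y$ is strictly increasing in $p$. Suppose that an affine normalization of $R_n$ converges to a nondegenerate law with quantile function $w$. Choose continuity points $p_0<p_1<p_2<p_3$ of $w$ in $(0,1)$ with $w(p_1)<w(p_2)$. Then both ratios
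\[
\frac{r_n(p_3)-r_n(p_2)}{r_n(p_2)-r_n(p_1)},\qquad
\frac{r_n(p_1)-r_n(p_0)}{r_n(p_2)-r_n(p_1)}
\]
have finite limits. But $(\log a')'\to\gamma$, so the first ratio tends to infinity if $\gamma=\infty$, and the second does if $\gamma=-\infty$. This is a contradiction.

The final claim is contained in Lemma~\ref{lem:index}.
\end{proof}

\begin{remark}
By \eqref{eq:bounds}, the limit in (b) lies stochastically between the classical limits, with index $\gamma$, of the largest and the $(d+1)$th largest observation. Daniels' planar normal law is the limit of the second largest; see \cite[Section~2]{hk}.
\end{remark}

\begin{remark}\label{rem:half}
The order of magnitude of $q$ already determines the normalization. Indeed, if $\psi$ is tame and $C^{-1}\psi\le q\le C\psi$ near $r^*$, then $q/\psi$ converges by Lemma~\ref{lem:limit}. Hence $n\psi(R_n)$ converges in distribution to a positive multiple of $Y$.

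As an example, let $X$ be uniform on the half-ball $\{\|x\|\le1,\ x_d\ge0\}$. A point missed by the ball with centre $(0,\ldots,0,\sqrt s)$ and radius $1-s$ satisfies $1-\|x\|^2+2\sqrt s\,x_d<3s$, so $q(1-s)\le Cs^{3/2}$. Conversely, let $\hat x$ be the projection of $x$ onto $\{x_d=0\}$. The ball with centre $c$ and radius $1-s$ misses every $x$ with $\|\hat x\|>1-s$ and $\hat x\cdot c\le0$, so $q(1-s)\ge s^{3/2}/C$. Thus $n^{2/3}(1-R_n)$ has a nondegenerate limit law in every dimension $d\ge2$. For the full ball the factor is $n$ \cite{hk}.
\end{remark}

\section{The star-shaped case}\label{sec:star}

We now drop tameness and assume instead that
\[
X=\rho Z,\qquad Z=c+(1-g(U))\,U.
\]
Here $\|c\|<1$ and $g:\Sp\to[0,1)$ is $C^2$. The direction $U$ has a continuous positive density $\varphi$ with respect to surface measure on $\Sp$, and $\rho>0$ has a density and is independent of $U$. Thus $Z$ lies on a contour inside the unit sphere centred at $c$. We impose three conditions, the first two of which say that the contact between contour and sphere is nondegenerate.

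\begin{itemize}
\item[(S1)] The contact set $M=\{g=0\}$ is a compact $C^2$ submanifold of $\Sp$ without boundary, of dimension $m\ge0$. For $u\in M$, the Hessian $H_u$ of $g$ is positive definite on the normal space $\mathcal N_u$ of $M$ in $\Sp$.
\item[(S2)] The origin lies in the relative interior of the convex hull of $M$.
\item[(S3)] The law of $\rho$ is in the max-domain of attraction with index $\xi\le0$. That is, with $\bar F(a)=\PP(\rho>a)$ and $\omega$ the right endpoint of $\rho$, there is a positive function $b$ such that, for all $t\in\R$,
\[
\frac{\bar F(a+tb(a))}{\bar F(a)}\to\mu((t,\infty)):=(1+\xi t)_+^{-1/\xi}\qquad\text{as }a\uparrow\omega.
\]
For $\xi=0$, the right-hand side is $\E^{-t}$.
\end{itemize}

It is standard that $b(a)/a\to0$ and that $b$ may be taken continuous. If $\xi<0$, we take $b(a)=|\xi|(\omega-a)$. If $\xi=0$, then $b(a+b(a))/b(a)\to1$; see \cite[Chapter~1]{res}. Put $p=d-1-m$ and choose $a_n\to\omega$ such that
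\begin{equation}\label{eq:norm}
n\bar F(a_n)\,\eps_n^{\,p}\to1,\qquad\text{where } b_n:=b(a_n),\quad\eps_n:=\sqrt{b_n/a_n}.
\end{equation}
Such a choice exists by the intermediate value theorem. In this section $a_n$ and $b_n$ refer to \eqref{eq:norm}.

\subsection{The extremal point process}

Let $E$ be the linear span of $M$, and write $x^E$ and $x^\perp$ for the projections of $x$ onto $E$ and $E^\perp$. Put $\bar X_i=X_i/a_n-c$, and let $N_n$ be the point process on $\R\times E\times E^\perp$ with atoms
\[
(S_i,\bar X_i^E,W_i),\qquad S_i:=\frac{\|\bar X_i\|^2-1}{2\eps_n^2},\quad W_i:=\frac{\bar X_i^\perp}{\eps_n},\quad 1\le i\le n.
\]
A square-root scale of this kind also occurs in the work on diameters \cite{dfs,sch}. Let $\nu$ be the image of the measure
\begin{equation}\label{eq:intensity}
\mu(\D t)\,\varphi(u)\,\mathcal H^m(\D u)\,\D v,\qquad t\in\R,\ u\in M,\ v\in\mathcal N_u,
\end{equation}
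under the map
\begin{equation}\label{eq:map}
(t,u,v)\mapsto(s,u,w):=\bigl((1+c\cdot u)\,t-\tfrac12v\cdot H_uv,\ u,\ v^\perp\bigr).
\end{equation}
Here $\mathcal H^m$ is Hausdorff measure, and $\D v$ is the unit mass at $0$ if $p=0$. Let $N$ be a Poisson process with intensity $\nu$.

An atom with very negative $s$ can still matter if $w$ is large. We therefore use the windows $\mathcal W_L:=\{(s,u,w):s>-L(1+\|w\|)\}$.

\begin{proposition}\label{prop:ppp}
For each $L>0$ we have $\nu(\mathcal W_L)<\infty$. The restriction of $N_n$ to $\mathcal W_L$ converges in distribution to that of $N$, in the weak topology on finite point measures.
\end{proposition}

\begin{proof}
We omit the index $i$ and write $\eps=\eps_n$. Put
\[
t=(\rho-a_n)/b_n,\qquad\alpha=\rho/a_n=1+\eps^2t,\qquad\delta=\dist(U,M)/\eps.
\]
Then
\begin{equation}\label{eq:xbar}
\bar X=\alpha(1-g(U))U+\eps^2tc.
\end{equation}
By (S1), $g(U)\ge\kappa\eps^2\delta^2$ for some $\kappa>0$. Hence
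\[
\|\bar X\|-1\le\eps^2\bigl(t+\|c\|\,|t|-\kappa\alpha\delta^2\bigr),\qquad\|W\|\le\alpha\delta+\eps|t|.
\]
If the atom lies in $\mathcal W_L$, then $\|\bar X\|-1>-2L\eps^2(1+\|W\|)$, and so
\[
\alpha(\kappa\delta^2-2L\delta)<2L+t+(\|c\|+2L\eps)|t|.
\]
For $t<0$ the left-hand side is at least $-L^2/\kappa$. Since $\|c\|<1$, this bounds $t$ from below for large $n$. In particular $\alpha\ge1/2$, and we obtain
\begin{equation}\label{eq:local}
t\ge-C,\qquad\delta^2\le C(1+t_+).
\end{equation}
By \eqref{eq:map}, the same bounds, with $\|v\|$ in place of $\delta$, hold on the preimage of $\mathcal W_L$. Thus $\nu(\mathcal W_L)<\infty$.

Next, each moment of $t$ given $t>0$ is bounded for large $n$. For $\xi<0$ this is clear, because $t\le1/|\xi|$. For $\xi=0$, fix $\eta>0$ and iterate the map $a\mapsto a+b(a)$, starting from $a_n$. If $n$ is large, each step at least halves $\bar F$ and multiplies $b$ by at most $1+\eta$. Hence $\PP(t>j(1+\eta)^j\mid t>0)\le2^{-j}$ for all $j$, and a small $\eta$ gives the claim.

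We also have $\PP(\dist(U,M)\le h)\le Ch^p$ for all $h>0$. By \eqref{eq:norm} and \eqref{eq:local}, the expected number of atoms in $\mathcal W_L$ with $t>T\ge1$ is therefore at most
\begin{equation}\label{eq:tail}
Cn\eps^p\,\EE\bigl[(1+t)^{p/2};t>T\bigr]\le C/T.
\end{equation}

It remains to consider bounded $t$ and $\delta$. Near $M$ we use the tubular coordinates $U=(u+\eps v)/\|u+\eps v\|$, with $u\in M$ and $v\in\mathcal N_u$. Uniformly for bounded $v$, surface measure equals $(1+o(1))\eps^p\,\mathcal H^m(\D u)\,\D v$, and $g(U)=\frac12\eps^2v\cdot H_uv+o(\eps^2)$. By (S3) and \eqref{eq:norm}, $n$ times the law of $(t,u,v)$ converges vaguely to \eqref{eq:intensity}. By \eqref{eq:xbar}, $(S,\bar X^E,W)$ converges to \eqref{eq:map}, uniformly for bounded $(t,v)$.

Since $\mu$ has no atoms and $1+c\cdot u>0$, the boundary of $\mathcal W_L$ is $\nu$-null. Together with \eqref{eq:tail}, this shows that the intensity of $N_n$ on $\mathcal W_L$ converges weakly to that of $N$. The binomial number of atoms in $\mathcal W_L$ thus converges to the Poisson one, and the common law of these conditionally independent atoms converges weakly. This proves the assertion.
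\end{proof}

\subsection{The limiting Poisson functional}

For $z\in E$ and $y\in E^\perp$, define
\[
\Psi(z,y):=\tfrac12\|y\|^2+\sup_{(s,u,w)\in N}(s-z\cdot u-y\cdot w),\qquad
\Phi(N):=\inf_{z,y}\Psi(z,y).
\]
An atom is \emph{active} at $(z,y)$ if it attains the supremum. To determine the whole centre we need a general position condition:
\begin{itemize}
\item[(G)] Either $M$ is the vertex set of a simplex, or $\mathcal H^m(M\cap F)=0$ for every proper linear subspace $F$ of $E$.
\end{itemize}

\begin{lemma}\label{lem:functional}
The following statements hold almost surely. On bounded sets, the supremum in $\Psi$ is a maximum over finitely many atoms. The function $\Psi$ is convex and coercive, and all its minimizers have the same component $y^*$. At each minimizer there are weights $\pi_i\ge0$ on the active atoms with
\begin{equation}\label{eq:kkt}
\sum\pi_i=1,\qquad\sum\pi_iu_i=0,\qquad\sum\pi_iw_i=y^*.
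\end{equation}
Under (G), the minimizer $(z^*,y^*)$ is unique, and any weights satisfying \eqref{eq:kkt} are positive on all active atoms.
\end{lemma}

\begin{proof}
If $\|z\|,\|y\|\le J\le L$, every atom outside $\mathcal W_L$ satisfies
\begin{equation}\label{eq:outside}
s-z\cdot u-y\cdot w\le J-L.
\end{equation}
Taking $L$ large proves the first claim. Since $\mu(\R)=\infty$, the directions of the atoms are dense in $M$. By (S2), the convex hull of finitely many of them contains a neighbourhood of $0$ in $E$. Hence
\[
\Psi(z,y)\ge\tfrac12\|y\|^2+\eta\|z\|-C(1+\|y\|)
\]
for some random $\eta>0$ and $C$, so $\Psi$ is coercive. Strict convexity of $\|y\|^2$ gives the uniqueness of $y^*$, and \eqref{eq:kkt} is the condition $0\in\partial\Psi$.

Now assume (G). Then any finite family of atom directions with $0$ in its convex hull spans $E$. For a simplex this follows from (S2). In the other case it holds because, almost surely, any $\dim E$ atoms have linearly independent directions.

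Consider a finite set $I$ of atoms whose directions span $E$, and the system
\[
s_i=\beta+z\cdot u_i+y\cdot w_i\quad(i\in I),\qquad
\sum_I\pi_i=1,\quad\sum_I\pi_iu_i=0,\quad\sum_I\pi_iw_i=y.
\]
If it is solvable, it determines $(\beta,z,y)$. Indeed, take two solutions, subtract their equations for $s_i$, and average with each of the two weight vectors. This gives $(y-\tilde y)\cdot y=\tilde\beta-\beta=(y-\tilde y)\cdot\tilde y$. Hence $y=\tilde y$ and $\beta=\tilde\beta$, and then $z=\tilde z$.

The hyperplane $\{s=\beta+z\cdot u+y\cdot w\}$ is $\nu$-null. By the multivariate Mecke formula \cite[Theorem~4.4]{lp}, almost surely no such hyperplane contains an atom outside the set $I$ that determines it. Taking for $I$ the support of weights satisfying \eqref{eq:kkt}, we see that this support is the whole active set.

Finally, let $(z,y^*)$ be a minimizer with active set $I$, weights $\pi_i$ and level $\beta$, and let $(\tilde z,y^*)$ be another minimizer. The numbers $s_i-\tilde z\cdot u_i-y^*\cdot w_i$, $i\in I$, are at most $\beta$ and have $\pi$-average $\beta$. So they all equal $\beta$, which forces $\tilde z=z$.
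\end{proof}

\subsection{The limit theorem}

The passage to the limit below follows the convexity argument of \cite[Section~3]{he}. Under (G), let $K(N)$ be the number of atoms active at $(z^*,y^*)$.

\begin{theorem}\label{thm:star}
Under (S1)--(S3), the law of $\Phi(N)$ is nondegenerate, and
\[
\Bigl(\frac{R_n-a_n}{b_n},\ \frac{(C_n-a_nc)^\perp}{\sqrt{a_nb_n}}\Bigr)\vertk\bigl(\Phi(N),\,y^*\bigr).
\]
If (G) also holds, this convergence is joint with
\[
\frac{(C_n-a_nc)^E}{b_n}\vertk z^*,\qquad K_n\vertk K(N).
\]
\end{theorem}

\begin{proof}
Write a candidate centre as $x=a_nc+b_nz+\sqrt{a_nb_n}\,y$, with $z\in E$ and $y\in E^\perp$. Expanding the square gives the exact identity
\[
\max_{i\le n}\frac{\|X_i-x\|^2-a_n^2}{2a_nb_n}
=\tfrac12\|y\|^2+\tfrac12\eps_n^2\|z\|^2+\max_{i\le n}\bigl(S_i-z\cdot\bar X_i^E-y\cdot W_i\bigr)
=:\Psi_n(z,y).
\]
The minimizer $(z_n,y_n)$ of $\Psi_n$ corresponds to $C_n$, and $K_n$ atoms are active there.

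By Proposition~\ref{prop:ppp} and Skorokhod's theorem, we may assume that the restrictions of $N_n$ to the nested windows $\mathcal W_1,\mathcal W_2,\ldots$ all converge almost surely. In each window, the atoms of $N_n$ can then eventually be matched with atoms of $N$ to which they converge. An atom of $N_n$ outside $\mathcal W_L$ has $S_i<0$, hence $\|\bar X_i^E\|<1$, so it satisfies \eqref{eq:outside}. Consequently, $\Psi_n\to\Psi$ locally uniformly.

Choose a sphere about the origin on which $\Psi>\Psi(0,0)+1$. By convexity of $\Psi_n$, the point $(z_n,y_n)$ lies inside it for large $n$. Every limit point therefore minimizes $\Psi$. Thus $y_n\to y^*$ and
\[
\frac{R_n^2-a_n^2}{2a_nb_n}\to\Phi(N).
\]
Since $b_n/a_n\to0$, also $(R_n-a_n)/b_n\to\Phi(N)$. The variable $\Phi(N)$ is finite, and $\PP(\Phi(N)\le r)\ge\exp(-\nu\{s>r\})>0$ for every $r$. Hence it is nondegenerate.

Under (G), uniqueness gives $z_n\to z^*$. For large $n$, only atoms matched with the active atoms of $N$ can be active at $(z_n,y_n)$. By optimality, the active atoms carry weights $\pi_{ni}\ge0$ with
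\[
\sum\pi_{ni}=1,\qquad\sum\pi_{ni}\bar X_i^E=\eps_n^2z_n,\qquad\sum\pi_{ni}W_i=y_n.
\]
If one of the matched atoms were inactive infinitely often, a subsequential limit of these weights would satisfy \eqref{eq:kkt} and vanish on an active atom of $N$. This contradicts Lemma~\ref{lem:functional}. Hence $K_n=K(N)$ for large $n$.
\end{proof}

\begin{remark}
If $c=0$ and $g\equiv0$, then (S1), (S2) and (G) hold and $E^\perp=\{0\}$. The theorem then covers every continuous positive angular density. For constant $\varphi$ and $\xi=0$, its assertion on $R_n$ is Theorem~3.6 of \cite{hk}. If $\omega=1$ and $\bar F(1-s)\sim Cs^{\beta+1}$, then $\xi=-1/(\beta+1)$ and
\[
(Cn)^{1/(\beta+1)}(1-R_n)\vertk1+\xi\,\Phi(N).
\]
For constant $\varphi$, the substitution $s\mapsto1+\xi s$ turns this into Theorem~5.9 of \cite{hk}.
\end{remark}

\begin{remark}
Every elliptical distribution satisfying (S3) is covered after translation and scaling. Let the semi-axes of its contour be $1=\lambda_1=\cdots=\lambda_l>\lambda_{l+1}\ge\cdots\ge\lambda_d>0$. Then $c=0$ and $1-g(u)=(\sum_ju_j^2/\lambda_j^2)^{-1/2}$. Hence $M=\mathbb S^{l-1}\times\{0\}$ and $H_u=\operatorname{diag}(\lambda_j^{-2}-1)_{j>l}$, so that (S1), (S2) and (G) hold.
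\end{remark}

\begin{corollary}
Let $X$ be uniform on the body $\mathcal K=\{ru:u\in\Sp,\ 0\le r\le1-g(u)\}$, where $g$ satisfies (S1) and (S2). Then $n^{2/(d+1-m)}(1-R_n)$ has a nondegenerate limit law.

Suppose in addition that $M=\{u_0,\ldots,u_d\}$ is the vertex set of a $d$-simplex, in which the origin has barycentric coordinates $\pi_0,\ldots,\pi_d$. Then the limit is $\sum_j\pi_jT_j$, where the $T_j$ are independent and
\[
\PP(T_j>x)=\exp\Bigl\{-\frac{\kappa_{d-1}\,(2x)^{(d+1)/2}}{(d+1)\vol(\mathcal K)\sqrt{\det H_{u_j}}}\Bigr\},\qquad x\ge0.
\]
Here $\kappa_{d-1}$ is the volume of the unit ball in $\R^{d-1}$.
\end{corollary}

\begin{proof}
We have $c=0$, $\PP(\rho\le a)=a^d$ and $\varphi=(1-g)^d/(d\vol(\mathcal K))$. Thus $\xi=-1$, and $\mu$ is Lebesgue measure on $(-\infty,1)$. We may take $b_n=1-a_n=(dn)^{-2/(d+1-m)}$, and Theorem~\ref{thm:star} gives $(1-R_n)/b_n\vertk1-\Phi(N)$.

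In the simplex case, $\Phi(N)=\min_z\max_j(s_j-z\cdot u_j)=\sum_j\pi_js_j$, where $s_j$ is the largest first coordinate of an atom with direction $u_j$. These maxima are independent, and
\[
-\log\PP(1-s_j>x)=\frac1{d\vol(\mathcal K)}\int\bigl(x-\tfrac12v\cdot H_{u_j}v\bigr)_+\,\D v
=\frac{\kappa_{d-1}(2x)^{(d+1)/2}}{d(d+1)\vol(\mathcal K)\sqrt{\det H_{u_j}}}.
\]
The claim follows with $T_j=d^{-2/(d+1)}(1-s_j)$.
\end{proof}

\section{Open problems and further directions}\label{sec:open}

\noindent\textit{(1) The mixing law.}
Theorem~\ref{thm:main} fixes the form of the limit, and \eqref{eq:bounds} restricts it further. Which laws of $(K,\Theta)$ arise from tame densities in a given dimension? We do not know this law in closed form even for the half-ball of Remark~\ref{rem:half}.

\medskip
\noindent\textit{(2) The centre in the tame case.}
Let $f$ be nearly tame, and let $t\mapsto A(t)$ and $t\mapsto c(t)$ be tame matrix- and vector-valued functions. By Lemma~\ref{lem:law}, the sequence $A(n)(C_n-c(n))$ converges in distribution as soon as it is tight. When can $A$ and $c$ be chosen so that the limit is not concentrated on a hyperplane?

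\medskip
\noindent\textit{(3) Domains of attraction.}
The estimates \eqref{eq:tight} show that $nq(R_n)$ is tight in $(0,\infty)$ for every density. A necessary and sufficient condition on an arbitrary density for $R_n$ to have a nondegenerate affine limit remains to be found.

\end{document}
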